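# The Lipschitz Constant of the Local Total Variation Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rudin–Osher–Fatemi (ROF) denoising operator is nonexpansive. Louchet and Moisan turned it into a local filter by solving an ROF problem around each pixel and keeping the central value. We determine how much stability this loses in the worst case. Consider square windows of radius $R$, with Gaussian weights of width $a\ge1$ or uniform weights ($a=\infty$), on an image domain containing a square of radius $2R$, and let $\rho=\min(R,a)$. We prove that the Lipschitz constant of the filter in the Euclidean norm has exact order $\sqrt\rho$ for the anisotropic scheme and $\rho$ for the isotropic scheme. In the isotropic case, for large $\rho$, we build an image in which raising one pixel by a small amount $\delta$ raises at least $c\rho^2$ output pixels by at least $2\delta/5$ each. Finally, for the isotropic scheme with uniform weights, we show that averaging the estimates of all windows centered within distance $b\le R$ gives a Lipschitz constant of exact order $R/(b+1)$.

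**Key words.** total variation, local filter, Lipschitz constant, influence map, aggregation

**AMS subject classifications.** 68U10, 65K10, 47H09

## 1. Introduction.

A basic requirement for a denoising method is that small changes of the input should not be amplified. Quantitative versions of this requirement matter when the denoiser is used inside an iterative algorithm, since convergence proofs often rest on a Lipschitz bound [8]. Convex variational methods provide such a bound automatically. In particular, the Rudin–Osher–Fatemi (ROF) model [7], which maps an image $v$ to the minimizer of $\|u-v\|^2+\lambda TV(u)$, defines a proximity operator and is therefore nonexpansive [6]. Nonlinear local filters come with no such guarantee. For instance, a numerical example in [2] shows that nonlocal means can be expansive.

The local TV-filter of Louchet and Moisan [5] lies between these two classes. It solves a weighted ROF problem in a window around each pixel and keeps only the central value. It reduces to the ROF model when an unweighted window covers the image, and to linear averaging when $\lambda$ is large. It satisfies a local comparison principle and, for the anisotropic scheme with uniform weights, it preserves order [5, Propositions 3 and 4].

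One may thus hope that it also inherits the influence estimate of the global model [5, Theorem 1(iii)], which says that when one pixel changes by $\delta$, the squared changes of all output pixels sum to at most $\delta^2$. We show that for the isotropic local filter this sum can be of the order of $\delta^2$ times the effective area of the window, which is the trivial upper bound. Each window problem is nonexpansive, but different windows can carry the same perturbation to different places. We build images in which a positive proportion of the nearby windows carry it to their own centers. The Gaussian weights used in [5] against aliasing do not prevent this.

Pointwise properties of anisotropic TV-denoising have recently been studied by Chatterjee and Ghoshal [3], who give minmax formulas on graphs, and by Zhang [12], who bounds the solution on a square uniformly in the exterior values. These works concern one minimization problem at a time. We know of no earlier determination of the Lipschitz constant of the sliding-window filter, nor of a proof that it is unbounded.

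In section 2 we state the results for the filter and prove the upper bounds. In section 3 we show that, near suitable images, the window problems become projections onto a cone that we can design. We use this to obtain the lower bound for the anisotropic scheme in section 4, and for the isotropic scheme in section 5. In section 6 we determine how much aggregation of overlapping windows is needed to recover stability.

## 2. How stable is local TV-denoising?

### 2.1. Definitions and main results.

Let $\Omega\subset\mathbb Z^2$ be finite, let $R\ge1$ be an integer, and write $Q_R=\{-R,\dots,R\}^2$ and $\mathcal W_x=(x+Q_R)\cap\Omega$. Given $a\in[1,\infty]$, set
$$\omega_k=e^{-|k|^2/(2a^2)}\quad(k\in Q_R),\qquad \omega_k=0\quad(k\notin Q_R),\qquad \rho=\min(R,a).$$
We call the window *hard* if $a=\infty$ and *Gaussian* otherwise. Let $\langle f,g\rangle_x=\sum_{z\in\mathcal W_x}\omega_{z-x}f(z)g(z)$, with associated norm $\|\cdot\|_x$.

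For $u\in\mathbb R^{\mathcal W_x}$, the gradient $\nabla u(z)$ has components $u(z+e_i)-u(z)$, replaced by $0$ when $z+e_i\notin\mathcal W_x$. The total variation $TV(u)$ is the sum of the $\ell^1$-norms of these vectors (the anisotropic or *$\ell^1$-scheme*), or of their Euclidean norms (the isotropic or *$\ell^2$-scheme*).

**Definition 1** (local TV-filter [5]). *Let $u_x[v]$ be the minimizer of $\|u-v\|_x^2+\lambda TV(u)$ over $\mathbb R^{\mathcal W_x}$. The local TV-filter is defined by $Tv(x)=u_x[v](x)$ for $x\in\Omega$.*

We study the constants
$$L_s=\sup_{v\ne v'}\frac{\|Tv-Tv'\|_{\ell^s}}{\|v-v'\|_{\ell^s}}.$$
By homogeneity they do not depend on $\lambda>0$, and we take $\lambda=2$ in all proofs. Since $T$ commutes with the addition of constants, $L_s\ge1$. The letters $c$ and $C$ denote positive absolute constants.

**Theorem 1** (Lipschitz constants). *Assume that $\Omega\supset Q_{2R}$.*

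(i) *For the $\ell^1$-scheme and $1\le s\le\infty$, one has $c\rho^{1/s}\le L_s\le C\rho^{1/s}$.*

(ii) *For the $\ell^2$-scheme and $1\le s\le2$, one has $c\rho^{2/s}\le L_s\le C\rho^{2/s}$.*

The lower bound in (ii) is reached by changing a single pixel.

**Theorem 2** (influence of one pixel). *Consider the $\ell^2$-scheme, with $\Omega\supset Q_{2R}$ and $\rho\ge124$. There exist an image $v$, a pixel $y$, a number $\delta>0$, and a set $Z$ of at least $c\rho^2$ pixels such that*
$$\forall z\in Z,\qquad T(v+\delta\mathbb 1_{\{y\}})(z)-Tv(z)\ge\tfrac25\,\delta .$$
*For a hard window, the values of both images can be taken in an interval of length $55\lambda$.*

**Remark 1.** For a hard window, the factor $2/5$ cannot be raised above $1/2$. Indeed, proximity operators are firmly nonexpansive [6], so $w=u_z[v+\delta\mathbb 1_{\{y\}}]-u_z[v]$ satisfies $w(z)^2+w(y)^2\le\delta w(y)$ when $y\in\mathcal W_z\setminus\{z\}$.

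### 2.2. Optimality conditions.

To treat both schemes together, we call *cell* a set $\{z,z+e_i\}$ for the $\ell^1$-scheme, and a set $\{z,z+e_1,z+e_2\}$ for the $\ell^2$-scheme. The pixel $z$ is the *base* of the cell, and the other pixels are its *arms*. Arms lying outside the domain are deleted. Then $TV(u)$ is the sum over cells of the Euclidean norm $|\nabla u|$ of the differences between arms and base.

As in [1], $u=u_x[v]$ if and only if there is a field $p$, with one vector per cell of $\mathcal W_x$, such that
$$\omega_{z-x}\,(u-v)(z)=\operatorname{div}p(z),\qquad |p|\le1,\qquad p\cdot\nabla u=|\nabla u|. \tag{1}$$
It is convenient to read $\operatorname{div}p(z)$ as a total *force* on $z$. A cell exerts the sum of the components of $p$ on its base, and minus the corresponding component on each arm.

### 2.3. Upper bounds.

*Proof of the upper bounds in Theorem 1.* (ii) The map $v\mapsto u_x[v]$ is nonexpansive for $\|\cdot\|_x$, and $\omega_0=1$. For $s\le2$ this gives
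$$|Tv(x)-Tv'(x)|^s\le\|v-v'\|_x^s\le\sum_z\omega_{z-x}^{s/2}\,|v(z)-v'(z)|^s .$$
Summing over $x$, we get $L_s^s\le\sum_k\omega_k^{1/2}\le C\rho^2$.

(i) We use the classical piecewise affine structure of anisotropic TV-denoising [9]. Let $F_x$ be the connected component of $x$ in the set where $u_x[v]$ equals $Tv(x)$. Summing (1) over $F_x$ gives
$$Tv(x)=\frac{\langle v,\mathbb 1_{F_x}\rangle_x+n_x}{\langle1,\mathbb 1_{F_x}\rangle_x},\qquad n_x\in\mathbb Z,\quad |n_x|\le4|Q_R| .$$
Thus $T$ is a continuous selection of finitely many affine maps, and it is piecewise affine on every segment. It suffices to bound the matrices
$$J(x,y)=\omega_{y-x}\mathbb 1_{F_x}(y)/\langle1,\mathbb 1_{F_x}\rangle_x .$$

Their rows are probability vectors. If $y\in F_x$ and $d=\|y-x\|_\infty$, then $F_x$ contains a pixel at each sup-distance $0,\dots,d$ from $x$. Those at distance at most $\rho$ have weight at least $1/e$. Every column sum is therefore at most
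$$e\sum_k\frac{\omega_k}{\min(1+\|k\|_\infty,\rho)}\le 8e\sum_{d=0}^Re^{-d^2/(2a^2)}+\frac e\rho\sum_k\omega_k\le C\rho .$$
Jensen's inequality now yields $\|J\|_{\ell^s\to\ell^s}\le(C\rho)^{1/s}$. ∎

**Remark 2.** For signals, $F_x$ is an interval, and each row of $J$ is a convex combination of averages over intervals containing $x$. The Hardy–Littlewood maximal inequality then bounds $L_s$ independently of the window for every $s>1$. The growth of $L_2$ thus does not occur in one dimension.

## 3. From window problems to projections.

Our images are nearly zero on a set $\Lambda$ of *active* pixels, which is surrounded by strongly contrasted pixels. The pixels outside $\Lambda$ are called *walls*. A cell is *inner* if it is contained in $\Lambda$, and *mixed* if it meets both $\Lambda$ and its complement. Functions on $\Lambda$ are extended by zero.

**Definition 2.** *Let $X$ be a finite set of window centers. A* configuration *consists of a set $\Lambda\subset\Omega$, images $(U_M)_{M\ge1}$ vanishing on $\Lambda$, and a field $\bar p$ with $|\bar p|\le1$, such that the following hold.*

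(a) *On each mixed cell, $|\nabla U_M|\to\infty$ and $\nabla U_M/|\nabla U_M|\to\bar p$ as $M\to\infty$. On cells disjoint from $\Lambda$, $\bar p=0$.*

(b) *If an edge (a base–arm pair) of a cell meeting $\Lambda$ has exactly one endpoint in some $\mathcal W_x$, $x\in X$, then the components of $\bar p$ and $\nabla U_M$ on that edge vanish.*

*The configuration is* balanced *if $\operatorname{div}\bar p=0$ on $\Lambda$.*

To each $x\in X$ we associate the closed convex cone
$$\mathcal C_x=\{w\in\mathbb R^{\Lambda\cap\mathcal W_x}:\ \bar p\cdot\nabla w=|\nabla w|\text{ on every inner cell of }\mathcal W_x\}.$$
The condition means that $\nabla w=0$ where $|\bar p|<1$, and that $\nabla w\in\mathbb R_+\bar p$ where $|\bar p|=1$.

The next lemma adapts the classical directional differentiation of projections [11, 4]. The role of balance is to let one image serve for all the translated weights simultaneously.

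**Lemma 1** (reduction to a projection). *Consider a configuration, and assume that it is balanced or that the window is hard. For $f\in\mathbb R^\Lambda$, let*
$$v_{M,\eta}=U_M-\operatorname{div}\bar p+\eta f. \tag{2}$$
*Then for every $x\in X$, the limit $\lim_{\eta\to0^+}\lim_{M\to\infty}\eta^{-1}u_x[v_{M,\eta}]$ exists on $\Lambda\cap\mathcal W_x$, and it is the projection of $f$ onto $\mathcal C_x$ for $\|\cdot\|_x$.*

*Proof.* Fix $\eta$, and let $(u,p)$ solve (1). Since $|\operatorname{div}p|\le4$, the difference $u-U_M$ is bounded independently of $M$. Hence $p\to\bar p$ on mixed cells.

Under either assumption, $\omega_{z-x}\operatorname{div}\bar p(z)=\operatorname{div}\bar p(z)$ on $\Lambda\cap\mathcal W_x$. By (b), this divergence may be computed within the window. Every limit point of $(u,p)$ therefore satisfies
$$\omega_{z-x}(u-\eta f)(z)=\operatorname{div}(p-\bar p)(z)\qquad(z\in\Lambda\cap\mathcal W_x),$$
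where only inner cells contribute, together with the last two conditions of (1) on inner cells. This says that $w=u/\eta$ is the unique minimizer of
$$\tfrac12\|w-f\|_x^2+\eta^{-1}\sum_{\text{inner cells}}\big(|\nabla w|-\bar p\cdot\nabla w\big).$$

The sum is continuous and nonnegative, and it vanishes exactly on $\mathcal C_x$. Compare $w$ with an arbitrary element of $\mathcal C_x$. As $\eta\to0$, the minimizers stay bounded, and their limit points belong to $\mathcal C_x$ and minimize the distance to $f$ there. ∎

We shall also need to prescribe a weighted sum of the data separately for each window.

**Lemma 2** (independent control of the windows). *Let $X\subset\mathbb Z^2$ be finite and $\xi\in\mathbb Z^2$. The matrix $(\omega_{x'+\xi-x})_{x,x'\in X}$ is invertible in each of the following cases:*

(i) *the window is Gaussian and all vectors $x'+\xi-x$ lie in $Q_R$;*

(ii) *the window is hard and $\xi=(\pm R,R)$.*

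*Proof.* In case (i), multiplying rows and columns by positive numbers gives the Gaussian kernel matrix $(e^{-|x'-x|^2/(2a^2)})$, which is positive definite [10]. In case (ii), the diagonal entries are $1$, and a nonzero entry requires $\pm(x_1'-x_1)\le0$ and $x_2'\le x_2$. The matrix is thus triangular for a suitable order. ∎

## 4. Lower bound for the $\ell^1$-scheme.

The proof of the upper bound shows what is needed. For about $\rho^2$ pixels $x$, the flat zone $F_x$ should have only $O(\rho)$ pixels, and a fixed proportion of them should belong to a set $B$ that does not depend on $x$.

*Proof of the lower bound in Theorem 1*(i). Since $L_s\ge1$, we may assume $\rho\ge6$. Let $n=\lfloor\rho/2\rfloor-1$. Let $n'=2n+2$ for a Gaussian window and $n'=R+n+1$ for a hard one. Set
$$X=\{1,\dots,n\}^2,\qquad B=\{n+3,\dots,n'\}\times\{-1,0\},\qquad \Lambda=X\cup\big(\{1,\dots,n+2\}\times\{0\}\big)\cup B .$$

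(1) *The cone.* We build a configuration for which $w\in\mathcal C_x$ means that $w$ is nondecreasing in both coordinates on $\Lambda\setminus B$, and equal to a constant $w_B\ge w(n+2,0)$ on $B\cap\mathcal W_x$.

For a hard window, take $U_M=M\mathbb 1_{\Lambda^c}$, with $\bar p=0$ on the edges inside $B$ and $\bar p=1$ on the other inner edges. Condition (b) holds because the only edges concerned lie inside $B$.

For a Gaussian window, orient all rows to the right except row $-1$, and all columns upwards except columns $n+2$ and $n'$. On each edge meeting $\Lambda$, let $\bar p=\pm1$ according to this orientation. Then $\operatorname{div}\bar p=0$ on $\Lambda$. Give a wall the value $M$ if it is the head of a mixed edge, and $-M$ if it is the tail of one. This is consistent: the only walls with two active neighbors are $(n+1,1)$ and $(n+2,-1)$, and each is the head of both its mixed edges. All pixels of $B$ lie on one oriented cycle, which forces $w$ to be constant there. Condition (b) is void.

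(2) *The data.* Let $f(i,k)=i$ on $X$, and $f(i,0)=i+\frac12$ for $i\le n+2$. For $x=(j,k)\in X$, put
$$F_x=\big(\{j\}\times\{1,\dots,n\}\big)\cup\big(\{j,\dots,n+2\}\times\{0\}\big)\cup(B\cap\mathcal W_x).$$
We choose $f$ on $B$ so that
$$\forall x=(j,k)\in X,\qquad\langle f-j,\mathbb 1_{F_x}\rangle_x=0. \tag{3}$$
As $\omega$ is a product of functions of one coordinate, it suffices to cancel the contributions of rows $0$ and $-1$ separately. This gives $n$ equations per row, indexed by $j$. By Lemma 2, applied to a set of $n$ points in a row, we can solve them using columns $n+3,\dots,2n+2$ for a Gaussian window and columns $R+1,\dots,R+n$ for a hard one.

(3) *The projection.* Let $\theta_x=\langle1,\mathbb 1_B\rangle_x/\langle1,\mathbb 1_{F_x}\rangle_x$. We claim that for small $\delta\ge0$, the projection of $f+\delta\mathbb 1_B$ onto $\mathcal C_x$ is the following function $w$:

- on each column $i<j$, foot $(i,0)$ included, $w$ is the weighted mean of $f$ on that column, which lies in $(i,i+\frac12)$;
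- on $F_x$, $w=j+\delta\theta_x$;
- on the columns $i>j$ of $X$, $w=i$.

Clearly $w\in\mathcal C_x$. By (3), the residual $g=f+\delta\mathbb 1_B-w$ has weighted sum zero on each of these sets, so $\langle g,w\rangle_x=0$. It remains to check that $\langle g,w'\rangle_x\le0$ for $w'\in\mathcal C_x$. On each set we may subtract a constant from $w'$.

On a column $i<j$ we subtract $w'(i,0)$. Since $g\le0$ above the foot, the contribution is nonpositive. On the columns $i>j$ of $X$ we have $g=0$.

On $F_x$ we subtract $w'(j,0)$. Here $g\le0$ above the foot, and $g(i,0)\ge0$ for $j<i\le n+2$. The contribution is thus at most $(w'_B-w'(j,0))\Sigma$, where $\Sigma$ is the weighted sum of $g$ over the part of $F_x$ to the right of column $j$. For $\delta=0$, (3) gives $\Sigma=-\frac12\omega_{(j,0)-x}<0$. So $\Sigma<0$ for small $\delta$, which proves the claim.

(4) *Conclusion.* The set $B\cap\mathcal W_x$ has at least $2n$ pixels, each of weight at least $1/e$, and the rest of $F_x$ has at most $3n$ pixels. Hence $\theta_x>1/6$. Apply Lemma 1 to $f$ and to $f+\delta\mathbb 1_B$. We obtain two images that differ by $\eta\delta\mathbb 1_B$, and whose filtered versions differ by at least $\eta\delta/6$ on all of $X$. Since $|B|\le2\rho$,
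$$L_s\ge\tfrac16\big(n^2/(2\rho)\big)^{1/s}\ge c\rho^{1/s}.\qquad∎$$

## 5. Lower bound for the $\ell^2$-scheme.

For the $\ell^2$-scheme, a cell on which $\bar p=(\varepsilon,1)/\sqrt{1+\varepsilon^2}$ acts as a lever: in the cone $\mathcal C_x$, one arm rises above the base by some $\alpha\ge0$ exactly when the other rises by $\varepsilon\alpha$. We place about $\rho^2$ levers along a closed ring, together with one lever facing the opposite way. Raising the latter forces the others to rise by the same total amount. We then choose the data so that each window blocks all of these others except the one at its center.

Throughout this section $\rho\ge124$. We let $n\ge1$ be the largest integer such that $r=12n+19$ satisfies $4r\le\rho$, and we set $N=n^2\ge c\rho^2$.

### 5.1. A ring of levers.

We write a pixel $z$ as $[t,m]$, where $t=z_1+z_2$ and $m=z_2-z_1$ have the same parity. The cell with base $[t,m]$ has arms $[t+1,m\pm1]$. We use three building blocks (see Figure 1).

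- A *bar* at level $k$, with even ends $m_1<m_2$, is the union of the cells with bases $[4k,m]$, $m_1\le m\le m_2$.
- A *contact* at level $k$ and odd position $\nu$ consists of the pixels $[4k+2,\nu\pm1]$, $[4k+3,\nu]$, and $[4k+3,\nu\pm2]$. It links a bar at level $k$ to a bar at level $k+1$ through inner cells.
- A *bump* at level $k$ and position $\mu\in4\mathbb Z$ modifies a bar by removing $[4k,\mu]$ and adding $[4k+2,\mu]$ and $[4k+2,\mu\pm2]$.

```
t = 4k       o   o   .   o   o            o   o   o   o
t = 4k+1   o   o   b   o   o   o        o   o   o   o   o
t = 4k+2     .   z   o   o   .            .   o   o   .
t = 4k+3                                .   o   o   o   .
t = 4k+4                                  o   o   o   o
t = 4k+5                                o   o   o   o   o
```
**Figure 1.** *A bump (left) and a contact (right) in the coordinates $[t,m]$. Dots are walls. The arms of a pixel are the two pixels just below it. Here the lever has base* b *and site* z.

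At a bump, the two parts of the bar are linked only through the two cells with bases $[4k+1,\mu\pm1]$, which share the *middle pixel* $[4k+2,\mu]$. We designate one of these two cells as the *lever*, and we call its other arm the *site*. A site belongs to no other inner cell.

Let $L=12n+32$. The set $\Lambda$ is made of the following parts:

- at levels $0$ and $3n+1$, one bar with ends $-L,L$;
- at each level $1,\dots,3n$, a left bar with ends $-L,-4$ and a right bar with ends $4,L$;
- at each level $k=0,\dots,3n$, two contacts, at positions $\pm(12n+23)$ if $k$ is even and $\pm13$ if $k$ is odd;
- at each level $n+1,\dots,2n$, bumps at positions $24,36,\dots,12n+12$;
- at level $0$, one bump at position $0$, whose site is denoted by $y$.

Since $0\le t\le12n+5$ and $|m|\le12n+33$, we have $\Lambda\subset Q_r$.

The bars and contacts form a ring. Starting from the bump at level $0$, it zigzags through the right bars, crosses level $3n+1$, and returns through the left bars. Let $Z=\{z_1,\dots,z_N\}$ be the other sites, in the order in which they are met.

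The inner cells that are not levers connect $\Lambda\setminus(Z\cup\{y\})$ into consecutive pieces $P_0,\dots,P_N$. We choose the side of each lever as follows. The lever of $z_j$ has its base in $P_{j-1}$ and its middle pixel in $P_j$. The lever of $y$ has its base in $P_0$ and its middle pixel in $P_N$. Note that $P_0$ contains the translate $Z+[-4n-2,0]$, and $P_N$ contains $Z+[4n-2,0]$.

**Lemma 3** (the ring can be balanced). *Let $0<\varepsilon<2/5$ and $X=Z$. There is a balanced configuration on $\Lambda$ such that $\bar p=(\varepsilon,1)/\sqrt{1+\varepsilon^2}$ on each lever, the second component being that of the site, and $|\bar p|<1$ on every other inner cell.*

The proof is an explicit computation, given in Appendix A. We use this configuration for Gaussian windows.

For a hard window no balance is needed, but $P_0$ and $P_N$ must reach the corners of the windows. We therefore prolong the bar of level $0$ in both directions, and we add to $\Lambda$ all pixels of $\Omega$ whose first coordinate has modulus at least $r+2$. One of these two half-planes joins $P_0$, and the other joins $P_N$. We take $U_M=M\mathbb 1_{\Lambda^c}$, with $\bar p$ as in Lemma 3 on the levers and $\bar p=0$ on the other inner cells.

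This is a configuration for any $X\subset Q_{2r}$. Indeed, each window contains $Q_{2r}$, its left and right sides lie in the half-planes, and $U_M$ is vertically constant near its top and bottom sides. Each piece remains connected by inner cells within each window.

In both cases, an element $w$ of $\mathcal C_x$ takes a constant value $w_j$ on $P_j$, and there are numbers $\alpha,\alpha_j\ge0$ such that
$$w(z_j)=w_{j-1}+\alpha_j,\qquad w_j=w_{j-1}+\varepsilon\alpha_j,\qquad w(y)=w_0+\alpha,\qquad w_N=w_0+\varepsilon\alpha .$$
These are the only constraints, and they force $\alpha=\sum_j\alpha_j$. Writing $D_j=P_j\cup\dots\cup P_N\cup\{z_{j+1},\dots,z_N\}$, we get, on $\Lambda\cap\mathcal W_x$,
$$\mathcal C_x=\mathbb R\mathbb 1_\Lambda+\sum_{j=1}^N\mathbb R_+\phi_j,\qquad\phi_j=\mathbb 1_{\{y,z_j\}}+\varepsilon\mathbb 1_{D_j}. \tag{4}$$

### 5.2. Each window selects one lever.

**Proposition 1** (routing of a perturbation). *For a Gaussian window, let $X=Z$ and $j(z_i)=i$. For a hard window, let $X\subset Q_{2r}$ and $j:X\to\{1,\dots,N\}$ be arbitrary. Then there are an image $v$ and a number $\delta'>0$ such that*
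$$\forall x\in X,\qquad u_x[v+\delta'\mathbb 1_{\{y\}}](z_{j(x)})-u_x[v](z_{j(x)})\ge\tfrac25\,\delta'.$$

*Proof.* (1) *Choice of $\varepsilon$.* Let $\pi_x$ be the orthogonal projection of $\mathbb 1_{\{y\}}$ onto the span of $\mathbb 1_\Lambda$ and $\phi_{j(x)}$, for $\langle\cdot,\cdot\rangle_x$. The pixel $z_{j(x)}$ has weight $1$ in both cases. Hence
$$\pi_x\ \xrightarrow[\varepsilon\to0]{}\ \frac{\omega_{y-x}}{1+\omega_{y-x}}\,\mathbb 1_{\{y,z_{j(x)}\}}. \tag{5}$$
The fraction equals $1/2$ for a hard window. For a Gaussian window we have $|y-x|^2\le8r^2\le a^2/2$, so it is at least $1/(1+e^{1/4})>2/5$. For small $\varepsilon$, it follows that $\pi_x(z_{j(x)})>2/5$ and that the coefficient of $\phi_{j(x)}$ in $\pi_x$ is positive, for all $x\in X$.

(2) *Choice of the data.* We find $f\in\mathbb R^\Lambda$ and numbers $\gamma_x$ such that the quantities $\psi_i(x)=\langle f-\gamma_x,\phi_i\rangle_x$ satisfy, for all $x\in X$,
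$$\langle f-\gamma_x,\mathbb 1_\Lambda\rangle_x=0,\qquad\psi_{j(x)}(x)=0,\qquad\psi_i(x)<0\quad(i\ne j(x)). \tag{6}$$

We first make $j(x)$ the strict maximizer of $i\mapsto\psi_i(x)$. For a Gaussian window, take $f=0$ and $\gamma_x=-1$. Then for $i\ne j(x)$,
$$\psi_i(x)-\psi_{j(x)}(x)\le\omega_{z_i-x}-1+\varepsilon|\Lambda|,$$
which is negative if $\varepsilon$ is small enough.

For a hard window, take $\gamma_x=j(x)-\frac12$ and $f=0$ on the sites. For $1\le i<N$, choose $f$ on $P_i$ so that its mean over $D_i\setminus D_{i+1}=P_i\cup\{z_{i+1}\}$ is $i$. Then
$$\psi_i(x)-\psi_{i+1}(x)=\varepsilon\,(|P_i|+1)\,(i-\gamma_x),$$
which is negative for $i<j(x)$ and positive for $i\ge j(x)$.

Now every $\phi_i$ equals $\varepsilon$ on $P_N$ and $0$ on $P_0$. Adding to $f$ a function $g$ supported in $P_N$ therefore adds the same number $\varepsilon\langle g,1\rangle_x$ to all the $\psi_i(x)$. By Lemma 2, these numbers can be prescribed independently for $x\in X$. We use the translate of $Z$ contained in $P_N$ in the Gaussian case, and the upper window corners lying in $P_N$ in the hard case. In this way we obtain $\psi_{j(x)}(x)=0$.

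Likewise, adding a function supported in $P_0$ gives the first equation of (6) without changing any $\psi_i(x)$.

(3) *The projection.* For $\delta\ge0$, the function $w=\gamma_x\mathbb 1_\Lambda+\delta\pi_x$ belongs to $\mathcal C_x$. By (6), the residual $f+\delta\mathbb 1_{\{y\}}-w$ is orthogonal to $\mathbb 1_\Lambda$ and to $\phi_{j(x)}$. For small $\delta$, it has a negative inner product with every other $\phi_i$. By (4), $w$ is then the projection of $f+\delta\mathbb 1_{\{y\}}$ onto $\mathcal C_x$.

Fix $\delta>0$ small enough for all $x\in X$, and apply Lemma 1 to $f$ and to $f+\delta\mathbb 1_{\{y\}}$. Taking $\eta$ small and then $M$ large gives the result with $\delta'=\eta\delta$. ∎

### 5.3. Bounded contrast for hard windows.

*Proof of Theorem 2 and of the lower bound in Theorem 1*(ii). The first assertion of Theorem 2 is Proposition 1 with $X=Z$ and $j(z_i)=i$. It gives $L_s\ge\frac25N^{1/s}\ge c\rho^{2/s}$. For $\rho<124$, the bound $L_s\ge1$ suffices.

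It remains to show that for a hard window we may keep $M=100$. Write $U=M\mathbb 1_{\Lambda^c}$. With $v$ as in (2), the function $w=(u_x[v]-U)/\eta$ minimizes, over all of $\mathbb R^{\mathcal W_x}$,
$$\tfrac12\|w-f\|_x^2+\eta^{-2}\sum_{\text{cells}}\big(|\nabla U+\eta\nabla w|-\bar p\cdot(\nabla U+\eta\nabla w)\big).$$

Let $\eta\to0$. As in Lemma 1, the cells that are not mixed impose the constraint $w\in\mathcal C_x\oplus H$, where $H$ is a linear space of functions supported on the walls. The terms of the mixed cells converge locally uniformly to $\frac12\mathcal Q(w)$, where
$$\mathcal Q(w)=\sum_{\text{mixed cells}}\frac{|\nabla w|^2-(\bar p\cdot\nabla w)^2}{|\nabla U|}.$$
So $w$ tends to the minimizer of $\|w-f\|_x^2+\mathcal Q(w)$ over $\mathcal C_x\oplus H$. This quadratic form satisfies $0\le\mathcal Q(w)\le\frac8M\|w\|_x^2$ and $\mathcal Q(\mathbb 1_\Lambda)=0$.

Let $\pi_x'$ minimize $\|w-\mathbb 1_{\{y\}}\|_x^2+\mathcal Q(w)$ over $\operatorname{span}(\mathbb 1_\Lambda,\phi_{j(x)})\oplus H$. The bound on $\mathcal Q$ gives $\|\pi_x'-\pi_x\|_x\le8/M<1/10$. By (5), for small $\varepsilon$ we have $\pi_x'(z_{j(x)})>2/5$. The coefficient of $\phi_{j(x)}$ in $\pi_x'$ is the difference between its values at $y$ and on $P_0$, so it is positive.

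Since $\mathbb 1_\Lambda$ lies in the kernel of $\mathcal Q$, step (3) of the previous proof now applies with $\pi_x'$ in place of $\pi_x$. Finally, $|\operatorname{div}\bar p|\le4$, so for small $\eta$ both images take their values in $[-5,105]$. This interval has length $55\lambda$. ∎

## 6. Application to aggregated filters.

Each window provides an estimate for all its pixels, and these estimates can be averaged, as is done for the TV-means filter in [5, section 7.3]. Given an integer $0\le b\le R$ and a probability vector $\kappa$ on $Q_b$, define
$$T^\kappa v(z)=\sum_{k\in Q_b}\kappa_k\,u_{z-k}[v](z),$$
where window centers may lie outside $\Omega$. The next result shows that the Lipschitz constant stays bounded only if $b$ is comparable to $R$.

**Theorem 3** (amount of aggregation needed). *Consider the $\ell^2$-scheme with a hard window and $\Omega\supset Q_{2R}$. For every $\kappa$, the Lipschitz constant of $T^\kappa$ in the Euclidean norm is at least $cR/(b+1)$. For the uniform $\kappa$, it is at most $(2R+1)/(2b+1)$.*

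*Proof.* For the uniform $\kappa$, Jensen's inequality and nonexpansiveness in each window give
$$\|T^\kappa v-T^\kappa v'\|^2\le\frac1{|Q_b|}\sum_x\|u_x[v]-u_x[v']\|_x^2\le\frac{|Q_R|}{|Q_b|}\,\|v-v'\|^2 .$$

If $R<124$ or $b>r$, the lower bound holds because the constant is at least $1$. Otherwise, choose greedily a set $Z'\subset Z$ with mutual sup-distances larger than $2b$ and $|Z'|\ge N/(4b+1)^2$. Apply Proposition 1 to $X=Z'+Q_b$, with $j(x)=i$ on $z_i+Q_b$ for each $z_i\in Z'$. Every estimate averaged at a pixel of $Z'$ rises by at least $2\delta'/5$. The Lipschitz constant is therefore at least $\frac25\,n/(4b+1)$. ∎

## 7. Conclusion.

Localizing the ROF model by keeping one pixel per window destroys its nonexpansiveness. The Euclidean Lipschitz constant has order $\sqrt\rho$ for the $\ell^1$-scheme and order $\rho$ for the $\ell^2$-scheme, for hard and Gaussian windows alike. For the $\ell^2$-scheme with hard windows, a bounded constant is recovered by aggregating at the scale of the window, and not at any asymptotically smaller scale.

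These are worst-case results, and they do not contradict the good behavior observed on natural images in [5]. Our perturbations are very small, the constants are not optimized, and our Gaussian examples use contrasts that depend on the window. We have not determined whether the isotropic Gaussian lower bound persists at bounded contrast, nor the order of $L_s$ for the $\ell^2$-scheme when $s>2$.

## Appendix A. Proof of Lemma 3.

Every window contains $Q_{3r}$, so condition (b) is void. Let $\sigma(m)=-1$ if $m\equiv0,1\pmod4$, and $\sigma(m)=1$ otherwise. Thus $\sigma(m+2)=-\sigma(m)$. On the walls we set
$$U_M[t,m]=M^{R-t}h[t,m],\qquad\operatorname{sign}h[t,m]=\sigma(m),$$
with moduli $|h|$ to be chosen. All pixels of mixed cells have $t<R$. In the limit $M\to\infty$, the mixed cells exert the following forces on active pixels.

1. If the base $[t,m]$ is a wall, it dominates both arms. Each active arm receives $\sigma(m)/\sqrt2$. In particular, these forces cancel at a pixel $[t,m]$ whose two *parents* $[t-1,m\pm1]$ are both walls.
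2. If the base is active and exactly one arm $[t,m]$ is a wall, the base receives $\sigma(m)$ and the other arm receives $0$.
3. If the base is active and both arms are walls, with values $h,h'$, the base receives $(h+h')/\sqrt{h^2+h'^2}$. We call such a base *adjustable*.

In case 3, $h$ and $h'$ have opposite signs, so the force takes every value in $(-1,1)$ as $|h'/h|$ varies. The ratios of consecutive moduli along each line $t=\text{const}$ can be chosen independently.

It therefore suffices to define $\bar p$ on the inner cells so that, ignoring the forces of type 3, the total force has modulus less than $1$ at adjustable pixels and vanishes at all other active pixels.

*Bars.* Away from bumps and contacts, take $\bar p=0$. A pixel with $t=4k$ has two wall parents and receives nothing. A pixel with $t=4k+1$ is adjustable. It receives nothing, except at the ends of the bar, where it receives $\pm1/\sqrt2$.

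The modifications below involve disjoint sets of pixels for distinct bumps and contacts, and they avoid the ends of the bars.

*Bumps.* Write $\langle t,m\rangle=[4k+t,\mu+m]$. The walls $\langle0,0\rangle$ and $\langle2,\pm4\rangle$ are negative. The only net forces of types 1 and 2 are thus $-1/\sqrt2$ on $\langle1,\pm1\rangle$ and $-1$ on $\langle1,\pm3\rangle$.

For each cell, list first the component of the arm nearer to $m=0$. Of the two cells with bases $\langle1,\pm1\rangle$, the lever has $\bar p=(\varepsilon,1)/\sqrt{1+\varepsilon^2}$, and we give the other $\bar p=(\frac35,\frac35)$. On each side, let $S\in(1,\sqrt2)$ be the sum of these two components, and let $\beta=S-1/\sqrt2$. Set
$$\bar p\langle0,\pm2\rangle=(\beta,-\beta),\qquad\bar p\langle0,\pm4\rangle=(\beta-1,1-\beta).$$
Both vectors have norm less than $1$, because $1-1/\sqrt2<\beta<1/\sqrt2$. They exert no force on their bases. The remaining total forces are as follows.

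| Pixel | Total force | Adjustable |
|---|---|---|
| $\langle1,\pm1\rangle$ | $-1/\sqrt2+S-\beta=0$ | no |
| $\langle1,\pm3\rangle$ | $-1+\beta+(1-\beta)=0$ | no |
| $\langle1,\pm5\rangle$ | $\beta-1$ | yes |
| $\langle2,\pm2\rangle$ | $-1/\sqrt{1+\varepsilon^2}$ or $-3/5$ | yes |
| $\langle2,0\rangle$ | $-3/5-\varepsilon/\sqrt{1+\varepsilon^2}$ | yes |

The last three have modulus less than $1$.

*Contacts.* Write $\langle t,m\rangle=[4k+t,\nu+m]$. The pixels $\langle1,\pm2\rangle$ receive the forces $\sigma(\nu\pm3)$, which are opposite. Each of $\langle3,\pm2\rangle$ and $\langle4,\pm3\rangle$ has exactly one wall parent, and receives a force of modulus $1/\sqrt2$. There are no other net forces of types 1 and 2.

A cell with $\bar p=(\tau,-\tau)$ transfers a force $\tau$ from one arm to the other. A cell with a single nonzero component transfers a force of that size between its base and one arm. We make the following transfers:

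- half of the force at $\langle1,\pm2\rangle$ goes to $\langle1,0\rangle$, where the two halves cancel, and the other half goes to $\langle1,\pm4\rangle$;
- the force at $\langle3,\pm2\rangle$ goes through $\langle4,\pm1\rangle$ to $\langle5,\pm2\rangle$;
- the force at $\langle4,\pm3\rangle$ goes to $\langle5,\pm4\rangle$.

Each cell involved is used once and has $|\bar p|=1/\sqrt2$. We set $\bar p=0$ on the other inner cells of the contact. The pixels $\langle1,\pm4\rangle$, $\langle5,\pm2\rangle$, and $\langle5,\pm4\rangle$ are adjustable, and each is left with a force of modulus at most $1/\sqrt2$. ∎
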